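# Convexity in ReLU Neural Networks: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned convex functions are used in imaging and in optimal transport, which raises the question of which ReLU networks are convex. Gagneux, Massias, Soubies and Gribonval answered it for networks on any directed acyclic graph, max-pooling included: under a non-degeneracy assumption, convexity amounts to the non-negativity of finitely many sums of weight products along paths. We give a short, self-contained proof of their theorem in full generality. Where a single neuron switches, the network is an affine function plus a multiple of that neuron, and the multiple is the path sum. If these sums are non-negative, a finite walk through a hyperplane arrangement shows that the network is the maximum of its affine pieces. The proof computes no gradient, takes no limit, and has no separate case for max-pooling. We also give short proofs of their two results on Input Convex Neural Networks, the second with no restriction on width.

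## 1 Introduction

Many learning-based methods need a trainable function that is guaranteed to be convex. Proximal operators are subgradients of convex functions [1], and so are optimal transport maps for the quadratic cost [2]. The usual tool is the Input Convex Neural Network (ICNN) [3], in which every weight leaving a hidden neuron is non-negative.

Gagneux, Massias, Soubies and Gribonval [4] showed that this constraint loses nothing with one hidden layer, but excludes some convex functions with two. Their main theorem [4, Theorem 7.4] characterizes the convex ReLU networks on a Directed Acyclic Graph (DAG), in the path-lifting language of [5].

Their proof has a local part and a global part. The local part computes the jump of the gradient when one neuron switches, using Kronecker factorizations of the path-lifting and of the path-activation matrix. It is carried out for ReLU neurons and then again for max-pooling neurons. The global part restricts the function to a segment, moves the segment off the faces of codimension at least two, applies a one-dimensional criterion and passes to the limit. This suggests a question:

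> *Can the characterization be proved without computing slopes and without perturbing segments?*

We show that it can, with two observations.

1. Near a point where only the neuron $\nu$ switches, the network equals $\text{affine}+c\,\nu$, where $c$ is the path sum of the theorem. There $\nu$ is convex and not affine, so the sign of $c$ decides convexity.
2. Fix a point $y$ and walk towards it from one affine piece to the next. Crossing a convex fold cannot decrease the value *at $y$* of the current piece. If all folds are convex, every piece therefore lies below the function.

The principle that convexity can be checked across facets is classical. Bauschke, Lucet and Phan [6] study it for piecewise convex functions. The shortest proof we know in the network literature is that of Brandenburg, Grillo and Hertrich [7, Proposition 3.6], which also perturbs a segment. On the local side, a gradient jump formula for generic layered networks is recalled in [8, Proposition 28], and Walther and Griewank [9] study local convexity for programs built from smooth functions and absolute values.

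Our tools have precedents too. Induction on the number of separating hyperplanes is standard for arrangements, and Ovchinnikov [10] used it to obtain max-min representations. The recursion for path sums is the chain rule on a computational graph [11]. Treating ReLU and pooling alike, as maxima of affine functions, is the maxout viewpoint [12].

Section 2 contains the global step and Section 3 the local step. Section 4 combines them to prove the theorem, with no appeal to any result cited above. Section 5, which the theorem does not need, returns to ICNNs.

## 2 Convex CPWL functions

### 2.1 Regions and frontiers

We use the definitions of [4]. A polyhedron is an intersection of finitely many closed half-spaces. All balls are open, and a property holds *near* $x$ if it holds on some ball centered at $x$.

**Definition 2.1 (CPWL function).** A *polyhedral partition* is a finite family of polyhedra $R_1,\dots,R_K$, called *regions*, which cover $\mathbb R^d$ and have non-empty, pairwise disjoint interiors. A continuous function $f:\mathbb R^d\to\mathbb R$ is *continuous piecewise linear* (CPWL) if, for some such partition, it agrees on each $R_k$ with an affine function $f_k:\mathbb R^d\to\mathbb R$. The partition is then *compatible* with $f$.

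**Definition 2.2 (Frontiers).** If $k\ne\ell$ and the affine hull of $R_k\cap R_\ell$ is a hyperplane, the relative interior of $R_k\cap R_\ell$ is a *frontier*. The union of all frontiers is denoted $\mathcal F$.

The regions are not required to meet face to face.

### 2.2 From frontiers to global convexity

**Proposition 2.3.** *Let $f$ be CPWL, with any compatible partition. If $f$ is convex near every point of $\mathcal F$, then $f=\max_k f_k$. In particular, $f$ is convex.*

We need the textbook fact that a point outside a polyhedron lies beyond one of its facets [13, Section 8.4]. We include its proof.

**Fact 2.4.** *Let $h_1,\dots,h_m$ be non-constant affine functions such that $C=\{h_1\ge0,\dots,h_m\ge0\}$ has non-empty interior, and let $y\notin C$. There are an index $i$ with $h_i(y)<0$, a point $w$ with $h_i(w)=0$, and a ball $B$ centered at $w$ such that $B\cap C=B\cap\{h_i\ge0\}$.*

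*Proof.* Delete redundant inequalities one at a time, until none is redundant. One of those remaining, say $h_i\ge0$, fails at $y$. Since it is not redundant, some point $p$ violates it and satisfies the other remaining ones. The segment from $p$ to an interior point of $C$ meets $\{h_i=0\}$ at a point $w\ne p$. The other remaining inequalities are strict at $w$, so they hold near $w$. ∎

*Proof of Proposition 2.3.* Let $P_1,\dots,P_m$ be the distinct hyperplanes bounding the half-spaces that define the regions. A *cell* is a set with non-empty interior obtained by choosing one closed side of each $P_i$ and intersecting. A point on no $P_i$ lies in a unique cell, and a region containing the point contains that cell. So every cell lies in a region, and every region contains a cell.

Fix $y\in\mathbb R^d$ and a cell $C\subset R_k$ with $y\notin C$. Take $i$, $w$ and $B$ from Fact 2.4. No $P_j$ with $j\ne i$ passes through $w$, since it would cut the half-ball $B\cap C$. Shrink $B$ so that it meets only $P_i$. Choosing the other side of $P_i$ then turns $C$ into a cell $C'$ containing the other half of $B$. Let $R_\ell$ be a region containing $C'$. We claim that

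$$f_k(y)\le f_\ell(y). \tag{1}$$

This is clear if $k=\ell$. Otherwise $R_k\cap R_\ell$ is convex, has empty interior and contains $B\cap P_i$. Its affine hull is therefore $P_i$, and $w\in\mathcal F$. So $f$ is convex near $w$. For $v=t(y-w)$ with $t>0$ small, we have $w+v\in C'$ and $w-v\in C$, whence

$$0\le f(w+v)+f(w-v)-2f(w)=t\,\big(f_\ell(y)-f_k(y)\big).$$

This proves (1).

The point $y$ violates one inequality fewer for $C'$ than for $C$. Starting from a cell of any region $R_k$ and repeating this step, we thus reach a cell containing $y$, whose affine piece takes the value $f(y)$ at $y$. By (1), $f_k(y)\le f(y)$. Equality holds when $y\in R_k$, so $f=\max_k f_k$. ∎

## 3 DAG ReLU networks

### 3.1 The model

A network is a finite DAG with $d$ input neurons, a set $H$ of hidden neurons and one output neuron. Its parameters $\theta$ consist of edge weights $\theta^{\mu\to\nu}$ and biases $\theta_\nu$. Each neuron is identified with the function of $x\in\mathbb R^d$ that it computes. The input neurons compute the coordinates of $x$, and the output neuron computes $f_\theta$.

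Write $z_\nu=\theta_\nu+\sum_{\mu\to\nu}\theta^{\mu\to\nu}\mu$, where the sum runs over the antecedents $\mu$ of $\nu$. Each non-input neuron has one of three types.

| Type | Value of $\nu$ | Activation $a_\nu$ | Edge activation $a_{\mu\to\nu}$ |
|---|---|---|---|
| linear | $z_\nu$ | $1$ | $1$ |
| ReLU | $\max(0,z_\nu)$ | $\mathbf 1_{z_\nu>0}$ | $a_\nu$ |
| max-pooling | $\max_{\mu\to\nu}\theta^{\mu\to\nu}\mu$ | first maximizing antecedent, in a fixed order | $\mathbf 1_{a_\nu=\mu}$ |

In all three cases,

$$\nu(x)=b_\nu(x)+\sum_{\mu\to\nu}a_{\mu\to\nu}(x)\,\theta^{\mu\to\nu}\,\mu(x), \tag{2}$$

where $b_\nu$ equals $\theta_\nu$, $a_\nu\theta_\nu$ and $0$ respectively. The coefficients in (2) depend on $x$ only through $a_\nu(x)$.

Let $\mathcal P^{\nu\to}$ be the set of paths from $\nu$ to the output. The path-lifting $\Phi^{\nu\to}(\theta)$ lists the product of the weights along each of these paths. The vector $a^{\nu\to}(x,\theta)$ lists the corresponding products of edge activations. We only need their inner product,

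$$c_\nu(x):=\big\langle a^{\nu\to}(x,\theta),\Phi^{\nu\to}(\theta)\big\rangle=\sum_{p\in\mathcal P^{\nu\to}}\ \prod_{e\in p}a_e(x)\,\theta^e .$$

**Definition 3.1 (Isolated neuron, [4]).** For $\nu\in H$, let $\mathcal X_\nu$ be the set of points $x$ such that, on every sufficiently small ball centered at $x$, the activation $a_\nu$ takes exactly two values while the activations of all other neurons are constant. The neuron $\nu$ is *isolated* if $\mathcal X_\nu\neq\emptyset$.

### 3.2 Necessary convexity condition

**Proposition 3.2 (Necessary condition).** *If $f_\theta$ is convex, then $c_\nu(x)\ge0$ for all $\nu\in H$ and $x\in\mathcal X_\nu$.*

This is immediate from the next lemma, which will also give sufficiency.

**Lemma 3.3 (One switching neuron).** *Let $x\in\mathcal X_\nu$ and let $B$ be a ball as in Definition 3.1. On $B$:*

1. *the function $f_\theta-c_\nu(x)\,\nu$ is affine;*
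2. *the function $\nu$ is convex and not affine.*

*Consequently, $f_\theta$ is convex on $B$ if and only if $c_\nu(x)\ge0$.*

*Proof.* For each neuron $\eta$, let $\gamma_\eta$ be the sum of $\prod_{e\in p}a_e(x)\theta^e$ over the paths $p$ from $\nu$ to $\eta$. In particular $\gamma_\nu=1$. We show by induction along the DAG that $\eta-\gamma_\eta\nu$ is affine on $B$.

This holds for $\eta=\nu$, and for input neurons, where $\gamma_\eta=0$. For any other $\eta$, sorting paths by their last edge gives $\gamma_\eta=\sum_{\mu\to\eta}a_{\mu\to\eta}(x)\theta^{\mu\to\eta}\gamma_\mu$. Since $a_\eta$ is constant on $B$, (2) yields

$$\eta-\gamma_\eta\nu=b_\eta(x)+\sum_{\mu\to\eta}a_{\mu\to\eta}(x)\,\theta^{\mu\to\eta}\,(\mu-\gamma_\mu\nu)\qquad\text{on }B,$$

which completes the induction. At the output neuron, this is the first claim.

By acyclicity, every antecedent $\mu$ of $\nu$ has $\gamma_\mu=0$ and is thus affine on $B$. Whether it is a ReLU or a max-pooling neuron, $\nu$ is then a maximum $\max_i g_i$ of affine functions on $B$, hence convex. Suppose that it were affine. Each $\nu-g_i$ would be affine and non-negative on an open ball, so either identically zero or everywhere positive. The set of maximizing indices would be constant on $B$. That set determines $a_\nu$, which contradicts $x\in\mathcal X_\nu$. This proves the second claim.

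Finally, a multiple $c\,\nu$ of a convex, non-affine function is convex exactly when $c\ge0$. ∎

## 4 Convex ReLU networks: sufficient conditions

### 4.1 Non-degeneracy assumption

Fix any partition compatible with the CPWL function $f_\theta$. Let $\mathcal F_{\text{no-diff}}$ be the set of points $x\in\mathcal F$ such that $f_\theta$ is affine on no ball centered at $x$. The following is Assumption 7.1 of [4].

**Assumption 4.1.** Every hidden neuron is isolated, and $\mathcal F_{\text{no-diff}}\subset\bigcup_{\nu\in H}\mathcal X_\nu$.

### 4.2 The characterization

**Theorem 4.2 ([4, Theorem 7.4]).** *Let a DAG ReLU network, possibly with max-pooling neurons, satisfy Assumption 4.1. Then $f_\theta$ is convex if and only if*

$$\min_{x\in\mathcal X_\nu}\big\langle a^{\nu\to}(x,\theta),\Phi^{\nu\to}(\theta)\big\rangle\ge0\qquad\text{for all }\nu\in H. \tag{3}$$

*Proof.* **Necessity** is Proposition 3.2.

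**Sufficiency.** Let $x\in\mathcal F$. By Assumption 4.1, either $f_\theta$ is affine near $x$, or $x\in\mathcal X_\nu$ for some $\nu\in H$. In the second case $f_\theta$ is convex near $x$ by (3) and Lemma 3.3. Proposition 2.3 now shows that $f_\theta$ is convex. ∎

**Remark 4.3.** The requirement that all neurons be isolated only ensures that the minimum in (3) is over a non-empty set. With the convention $\min\emptyset=+\infty$, it can be dropped.

### 4.3 Comparison to earlier proofs

The table shows what replaces each part of the original argument.

| Step | In [4] | Here |
|---|---|---|
| Origin of the path sum | Kronecker factorizations (Lemma 6.2, Appendix E) | the induction in Lemma 3.3 |
| Sign condition at a ReLU | gradient jump and monotonicity (Lemma 6.8, Appendix F.1) | the sign of a multiple of a convex function |
| Max-pooling | a second factorization and a second local lemma (Appendices F.2 and F.3) | nothing further |
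| Local to global | five equivalent conditions, a subdifferential criterion on intervals, perturbed segments and a limit (Proposition 3.7, Appendices C and D) | Fact 2.4 and one midpoint inequality, iterated |

One could instead combine [7, Proposition 3.6] with the jump formula in [8]. That route still computes slopes, and it controls the perturbed segment by a Lipschitz estimate. These two results are also stated for polyhedral complexes and for layered networks without pooling, so they would have to be extended to give Theorem 4.2.

## 5 Back to ICNNs

In this section networks are layered, hidden neurons are ReLUs, and the output is linear. Every layer may also receive weighted skip connections from the input. Such a network is an ICNN if all weights leaving hidden neurons are non-negative. We write $t^+=\max(0,t)$.

### 5.1 The one-hidden-layer case

**Proposition 5.1 ([4, Proposition 4.9]).** *A convex function computed with one hidden layer of width $n$ is computed by an ICNN with one hidden layer of width at most $n$.*

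*Proof.* Write the function as $\text{affine}+\sum_\nu w_\nu z_\nu^+$, with each $z_\nu$ affine. Absorb the terms with constant $z_\nu$ into the affine part. Merge neurons that have the same zero hyperplane, using $(\lambda t)^+=|\lambda|\,t^++\min(\lambda,0)\,t$. Each remaining hyperplane $\{z_\nu=0\}$ contains a point $x$ lying on no other. Then $x\in\mathcal X_\nu$ and $c_\nu(x)=w_\nu$, so $w_\nu\ge0$ by Proposition 3.2. ∎

### 5.2 The two-hidden-layer case

The example of [4] has hidden neurons

$$\mu_1=x_1^+,\qquad \mu_2=x_2^+,\qquad \nu_1=(\mu_2-\mu_1-1)^+,\qquad \nu_2=\big(2\mu_1+\mu_2-\tfrac12\big)^+,$$

and output $f_{\rm ex}=\nu_1+\nu_2$.

**Proposition 5.2.** *The function $f_{\rm ex}$ is convex, and no ICNN with two hidden layers computes it, whatever their widths.*

The proof is in Appendix A. The case of two neurons per layer is [4, Proposition 2.1], proved there by examining the possible positions of the neurons' zero sets. Bakaev et al. [14] quote the example in the width-free form above, and prove much stronger separations in dimension three. Like theirs, our argument passes to a single summand of the last layer.

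## 6 Conclusion

The characterization of [4] follows from one induction along the network and one walk through a hyperplane arrangement. The first identifies the path sum as the coefficient of the switching neuron. The second uses these coefficients' signs to write the network as the maximum of its affine pieces. The condition itself is unchanged, so the computational problem raised in [4], of reducing the number of activation patterns to be tested, is not addressed here.

## Appendix A. Proof of Proposition 5.2

A *kink* of a function is a point with no neighborhood on which the function is affine. Both $\nu_1$ and $\nu_2$ are affine on each of the following regions, which partition the plane.

| Region | Inequalities | $\nu_1$ | $\nu_2$ |
|---|---|---|---|
| $R_1$ | $x_1\le0,\ x_2\ge1$ | $x_2-1$ | $x_2-\frac12$ |
| $R_2$ | $x_1\ge0,\ x_2\ge x_1+1$ | $x_2-x_1-1$ | $2x_1+x_2-\frac12$ |
| $R_3$ | $x_1\le0,\ \frac12\le x_2\le1$ | $0$ | $x_2-\frac12$ |
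| $R_4$ | $x_1\ge0,\ 0\le x_2\le x_1+1,\ 2x_1+x_2\ge\frac12$ | $0$ | $2x_1+x_2-\frac12$ |
| $R_5$ | $x_1\le\frac14,\ x_2\le\frac12,\ 2x_1+x_2\le\frac12$ | $0$ | $0$ |
| $R_6$ | $x_1\ge\frac14,\ x_2\le0$ | $0$ | $2x_1-\frac12$ |

The vertices of $R_4$ are $q_1=(0,1)$, $q_2=(0,\frac12)$ and $q_3=(\frac14,0)$.

**Convexity.** Two of the four functions $z_{\mu_1},z_{\mu_2},z_{\nu_1},z_{\nu_2}$ vanish together only at the origin and at $q_1,q_2,q_3$. None of these is a frontier point. Moreover,

$$(0,2)\in\mathcal X_{\mu_1},\qquad (1,0)\in\mathcal X_{\mu_2},\qquad (-1,1)\in\mathcal X_{\nu_1},\qquad (-1,\tfrac12)\in\mathcal X_{\nu_2}.$$

So Assumption 4.1 holds. The path sums are $c_{\nu_1}=c_{\nu_2}=1$, $c_{\mu_2}=a_{\nu_1}+a_{\nu_2}$ and $c_{\mu_1}=2a_{\nu_2}-a_{\nu_1}$. All are non-negative, because $z_{\nu_1}<z_{\nu_2}$ gives $a_{\nu_1}\le a_{\nu_2}$. By Theorem 4.2, $f_{\rm ex}$ is convex.

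**Reduction to one summand.** Suppose that an ICNN with two hidden layers computes $f_{\rm ex}$. Absorbing its output weights, we can write $f_{\rm ex}$ as an affine function plus a sum of convex terms $u=g^+$, where each $g$ is a one-hidden-layer ICNN. If a sum of convex functions is affine on a convex set, then so is each term. This has two consequences: each $u$ is affine on each $R_k$, and the kinks of each $g$ form a finite union of full lines.

Any continuous function $u$ that is affine on each $R_k$ has the form

$$u=\text{affine}+\alpha\nu_1+\beta\nu_2 .$$

Indeed, subtract in turn an affine function, a multiple of $\nu_2$ and a multiple of $\nu_1$, so that the remainder vanishes on $R_5$, then also on $R_4$, then also on $R_2$. The remainder now vanishes on two non-parallel sides of each of $R_3$ and $R_6$, hence on these regions. The same argument then applies to $R_1$.

At $(-1,1)$, the function $f_{\rm ex}$ has a kink and $\nu_2$ does not. So some summand $u=g^+$ has $\alpha\ne0$; fix it. Proposition 3.2, applied to the convex network $\alpha\nu_1+\beta\nu_2$ at $(-1,1)$ and $(0,2)$, gives $\alpha\ge0$ and $2\beta-\alpha\ge0$. Thus $\alpha,\beta>0$.

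**Contradiction.** On the open set $\{u>0\}$ we have $u=g$, which implies the following.

$(*)$ *If a non-trivial segment of a line $L$ consists of kinks of $u$ at which $u>0$, then every point of $L$ at which $u>0$ is a kink of $u$.*

Since $\alpha,\beta>0$, the half-lines

$$\{x_2=1,\ x_1<0\},\qquad \{x_2=\tfrac12,\ x_1<0\},\qquad \{x_1=\tfrac14,\ x_2<0\}$$

consist of kinks of $u$. They end at $q_1,q_2,q_3$, and their prolongations enter the interior of $R_4$, where $u$ has no kink. By $(*)$ and continuity, $u$ cannot be positive at any $q_i$. So $u$ vanishes at these three non-collinear points, and hence on $R_4$. This forces

$$u=\alpha\nu_1+\beta\big(\nu_2-2x_1-x_2+\tfrac12\big),\qquad\text{so}\qquad u\big(\tfrac14,x_2\big)=\alpha\big(x_2-\tfrac54\big)^++\beta(-x_2)^+ .$$

Thus $u$ is positive on the third half-line and at $(\frac14,2)$. By $(*)$, the point $(\frac14,2)$ is a kink of $u$. But it lies in the interior of $R_2$, where $u$ is affine. ∎
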